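# On the Number of Moments Needed for the Spectral Estimation of VARMA Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar ARMA spectrum of order $n$ is recovered from $n+1$ covariance lags and $n$ cepstral coefficients, that is, from as many moments as it has parameters. We prove that no definition of matricial cepstral coefficients extends this property, in a well-posed way, to processes with $m\ge2$ components. We then determine how many moments are needed. Apart from the variance, a VARMA model has $2nm^2$ parameters, whereas $(3+O(m^{-1}\log m))\,nm^2$ continuous moments are necessary and sufficient. Finally, we give an explicit Maximum Entropy problem with $O(nm^2\log m)$ constraints which recovers every VARMA spectrum and reduces to a semidefinite program. Its size is optimal, up to a constant factor, among formulations that treat each lag separately.

## I. Introduction

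The spectral density of a scalar Autoregressive Moving-Average (ARMA) process of order $n$ maximizes the entropy rate among the spectra that share its first $n+1$ covariance lags and $n$ cepstral coefficients [1], [2]. These $2n+1$ moments therefore serve as coordinates for a model with $2n+1$ parameters.

A vector-valued ARMA (VARMA) process of order $n$ with $m$ components has $s+2nm^2$ parameters, where $s=m(m+1)/2$. This is exactly the size of a list $R_0,\dots,R_n,C_1,\dots,C_n$ of covariance lags and $m\times m$ cepstral coefficients, so one expects a multivariate theory once the $C_k$ are correctly defined. The coefficients of $\log\det\Phi$ give a convex problem, but only a scalar MA part [3], [4]. Matrix-valued coefficients were proposed in [5]. Recently, Zhu and Zorzi [6] singled out the choice of the $C_k$ as the main difficulty. They examined the matricial logarithm and matricial powers of $\Phi$, and introduced $W$-cepstral coefficients, which come from a spectral factor. Their solutions have the special form $Q^{-1}P^2Q^{-1}$.

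We ask whether *any* definition can recover all VARMA spectra with continuous dependence on the data. For every $m\ge2$ and $n\ge1$ the answer is negative. Our main result, Theorem 1, gives the correct count: the least number of moments is

$$s+\Big(3+O\Big(\frac{\log m}{m}\Big)\Big)nm^2,$$

uniformly in $n$. In particular, for fixed $n$ and large $m$, at least $2n$ cepstral matrices must be added to $R_0,\dots,R_n$. The theorem also covers state-space models of any given order.

Topological obstructions have a long history in system identification. Multivariable systems admit no continuous canonical form [7], and their topology constrains the critical points of identification criteria [8]. These results do not give the number of moments. For that number we know only of the general bounds of dimension theory, which lie between one and two times the number of parameters. The use of non-embedding theorems to count measurements is borrowed from quantum tomography [9], [10].

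On the constructive side, the closest works combine covariances with impulse response coefficients [11]–[13]. We show that these data can be compressed lag by lag. The resulting Maximum Entropy problem has $O(nm^2\log m)$ constraints. By comparison, the scalar-MA formulation needs order $nm$, hence about $nm^3$ constraints, to cover all VARMA spectra of order $n$.

Sec. II defines well-posedness and shows that $n$ cepstral matrices never suffice. Sec. III proves the lower bound, and Sec. IV proves the upper bound and the main theorem. Sec. V presents the Maximum Entropy problem. Sec. VI collects the conclusions.

*Notation.* We write $z=e^{i\vartheta}$, and $\int$ is the normalized integral over the unit circle. Processes are real, so $\Phi=\sum_k R_kz^{-k}$ with $R_{-k}=R_k^T\in\mathbb R^{m\times m}$. The Frobenius norm is $\|\cdot\|$, and $e_j$ is a coordinate vector. The symbol $S$ denotes the left shift on sequences $(x_1,x_2,\dots)$ of vectors in $\mathbb R^m$.

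## II. Well-Posed Moments for VARMA Spectra

For $0<\rho<1$, let $\mathcal S_\rho$ be the set of spectra such that

$$\Phi\ge(1-\rho)I,\qquad \|R_k\|\le \frac{\rho^k}{1-\rho}\quad(k\ge0),$$

and put $\mathcal S=\bigcup_\rho\mathcal S_\rho$. Each $\mathcal S_\rho$ is compact in the uniform norm. Within $\mathcal S_\rho$, uniform convergence is equivalent to convergence of every lag.

The class $\mathcal V_n\subset\mathcal S$ of VARMA spectra consists of

$$\Phi=A^{-1}BB^*A^{-*},\qquad A=\sum_{k=0}^nA_kz^{-k},\quad B=\sum_{k=0}^nB_kz^{-k},$$

where $\det A$ and $\det B$ do not vanish for $1\le|z|\le\infty$.

**Definition 1.** A *moment map* of size $N$ is a function $f:\mathcal S\to\mathbb R^N$ that is continuous on every $\mathcal S_\rho$. It is *well-posed* on $\mathcal C\subset\mathcal S$ if, for every $\rho$ and all sequences $\Phi^l,\Psi^l$ in $\mathcal C\cap\mathcal S_\rho$,

$$f(\Phi^l)-f(\Psi^l)\to0\quad\Longrightarrow\quad\|\Phi^l-\Psi^l\|_\infty\to0 .$$

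Moment maps include the Fourier coefficients of $\Phi$, $\log\Phi$, $\Phi^\alpha$, the pointwise Cholesky factor and the minimum phase factor (see [14] for the last), as well as all continuous functions of these.

*Remark 1.* Suppose that an estimator is defined on the data set $f(\mathcal S)$, that the lags of its output depend continuously on the data, and that it returns $\Phi$ from $f(\Phi)$ for every $\Phi\in\mathcal C$. Each output lag is uniformly continuous on the compact set $f(\mathcal S_\rho)$, so $f$ is well-posed on $\mathcal C$. Our lower bounds therefore apply to every such estimator, whatever entropy it maximizes.

Let $V(\Phi)$ be the smallest $S$-invariant subspace containing the $m$ columns of $(R_1,R_2,\dots)$. Its dimension is the rank of the Hankel matrix $[R_{i+j-1}]$, which is the order of a minimal state-space model. Set

$$\mathcal R_d=\{\Phi\in\mathcal S:\dim V(\Phi)\le d\}.$$

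The next lemma is a form of the classical density of the generic Kronecker indices [15].

**Lemma 1.** *Let $d=nm$. Then $\mathcal V_n\subset\mathcal R_d$, and every $\Phi\in\mathcal R_d$ is a limit of elements of $\mathcal V_n\cap\mathcal S_\rho$ for some $\rho$.*

*Proof.* For $\Phi\in\mathcal V_n$, the identity $A\Phi=B(A^{-1}B)^*$ gives $\sum_{j=0}^nA_jR_{k-j}=0$ for $k>n$. The vector solutions of this recursion form an invariant space of dimension $nm$, which contains $V(\Phi)$.

Conversely, for $\Phi\in\mathcal R_d$ write $R_k=HF^{k-1}J$ for $k\ge1$, with $F$ stable and of size $d$. Let $\mathcal O$ be the square matrix with block rows $H,HF,\dots,HF^{n-1}$. Its determinant is a nonzero polynomial in $(H,F)$. An arbitrarily small perturbation of $(H,F)$ therefore makes $\mathcal O$ invertible, while keeping the spectrum in a fixed $\mathcal S_\rho$.

We can then solve $\sum_{j=0}^nA_jHF^{n-j}=0$ with $A_0=I$. The matrix $\mathcal OF\mathcal O^{-1}$ is the block companion matrix of $A$, so $\det A\ne0$ for $|z|\ge1$. Moreover, $M=A\sum_{k\ge1}R_kz^{-k}$ is a polynomial in $z^{-1}$ of degree at most $n$. Thus

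$$A\Phi A^*=AR_0A^*+MA^*+AM^*$$

is a positive definite trigonometric polynomial of degree at most $n$. The matrix Fejér–Riesz theorem provides $B$. ∎

**Proposition 1.** *A moment map is well-posed on $\mathcal R_d$ if and only if it is injective on $\mathcal R_d$. It is well-posed on $\mathcal V_n$ if and only if it is injective on $\mathcal R_{nm}$.*

*Proof.* The bound on the Hankel rank is a closed condition, so $\mathcal R_d\cap\mathcal S_\rho$ is compact. A continuous injection on a compact set has a uniformly continuous inverse. Together with $\mathcal V_n\subset\mathcal R_{nm}$, this proves both "if" statements.

For the converses, suppose that $f(\Phi)=f(\Psi)$ with $\Phi\ne\Psi$ in $\mathcal R_d$. Constant sequences violate Definition 1 on $\mathcal R_d$. When $d=nm$, the approximating sequences of Lemma 1 violate it on $\mathcal V_n$. ∎

**Proposition 2.** *Let $m\ge2$ and $n\ge1$. If a moment map $(R_0,\dots,R_n,C)$ is well-posed on $\mathcal V_n$, then $C$ has at least $nm^2+m-1$ real components. In particular, $n$ matricial cepstral coefficients never suffice.*

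*Proof.* Let $d=nm$, and consider $\Phi=I+X+X^*$, where

$$X=\frac{b\,v^T}{a},\qquad a=1+\sum_{j=1}^da_jz^{-j},\qquad b=\sum_{j=n+1}^db_jz^{-j},$$

with $a_j\in\mathbb R$, $b_j,v\in\mathbb R^m$ and $v_1=1$. Let the parameters vary in a small ball around $a=1+z^{-d}/2$, $b=z^{-d}e_1/8$, $v=e_1$. These spectra lie in one $\mathcal S_\rho$. They belong to $\mathcal R_d$, because $V(\Phi)$ is generated by a single sequence that satisfies a scalar recursion of order $d$.

The parametrization is injective. Indeed, $X_{11}$ is a reduced fraction and determines $a$, after which $X$ determines $b$ and $v$. All members of the family have $R_0=I$ and $R_1=\dots=R_n=0$. By Proposition 1, $C$ is therefore injective on a ball of dimension

$$d+m(d-n)+(m-1)=nm^2+m-1.$$

Invariance of domain gives the claim. ∎

*Remark 2.* For the usual definitions the failure can be seen directly. Take $m=2$, $0<\varepsilon<1/2$, and

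$$W_\pm=I+\varepsilon z^{-1}e_2e_2^T\pm\tfrac12z^{-2}e_1e_2^T,\qquad A_\pm=I\mp\tfrac1{2\varepsilon}z^{-1}e_1e_2^T.$$

Then $A_\pm W_\pm$ has degree one, and $W_\pm W_\pm^*\in\mathcal V_1$. As $\varepsilon\to0$, these spectra tend to two distinct positive definite functions of $z^2$ with the same $R_0$. For both limits, the first Fourier coefficients of $\Phi$, $\log\Phi$, $\Phi^\alpha$ and the minimum phase factor vanish. Regularization does not help, because a continuous estimator cannot approach both limits from the same data.

## III. Lower Bound on the Number of Moments

We now allow arbitrary moments, which need not include covariances. The obstruction comes from the directions of the residues at complex poles. We detect it with a Borsuk–Ulam type lemma in complex K-theory, a standard variant of the integrality argument of Atiyah and Hirzebruch [16].

**Lemma 2.** *Let $E=\bigoplus_jL_j$ be a sum of complex line bundles over a compact manifold $\Omega$, and let $\Sigma$ be its unit sphere bundle. Suppose that $g:\Sigma\to\mathbb C^M\setminus\{0\}$ is continuous and satisfies $g(-\xi)=-g(\xi)$. Then $\prod_j(1+L_j)$ divides $2^M$ in the ring $K(\Omega)$.*

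*Proof.* Let $\mathbb Z_2$ act trivially on $\Omega$ and by $-1$ on the fibers, and let $\chi$ be its sign representation. We use two facts from [17]. First,

$$K_{\mathbb Z_2}(\Omega)=K(\Omega)[\chi]/(\chi^2-1).$$

Second, by the Thom isomorphism and the exact sequence of the disk and sphere bundles, the kernel of $K_{\mathbb Z_2}(\Omega)\to K_{\mathbb Z_2}(\Sigma)$ is the ideal generated by $\prod_j(1-\chi L_j)$.

The map $g$ is a nowhere zero equivariant section of the bundle $\chi^{\oplus M}$ over $\Sigma$. Exterior multiplication by $g$ makes the exterior powers of this bundle an exact complex. Their alternating sum $(1-\chi)^M$ therefore vanishes on $\Sigma$, and so belongs to the ideal above. Setting $\chi=-1$ completes the proof. ∎

Let $\mu_m$ be the exponent of $2$ in $\binom{3m-2}{m-1}$. By Kummer's theorem, $\mu_m\le\log_2(3m)$.

**Proposition 3.** *If a moment map of size $N$ is injective on $\mathcal R_d$, then*

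$$N\ge s+2dm+2\lfloor d/2\rfloor(m-1-\mu_m)-1 .$$

*Proof.* Put $h=\lfloor d/2\rfloor$. Identify $\mathbb{CP}^{m-1}$ with the set of rank-one orthogonal projections on $\mathbb C^m$, and let $\Omega=(\mathbb{CP}^{m-1})^h$. Define a bundle $E$ whose fiber at $\Pi=(\Pi_1,\dots,\Pi_h)$ consists of the tuples of complex $m\times m$ matrices $(U_i,T_i)_{i\le h}$ with

$$U_i=U_i\Pi_i,\qquad T_i=\Pi_iT_i.$$

If $\lambda_i$ is the tautological line bundle of the $i$-th factor, then $E$ is the sum over $i$ of $m$ copies of $\lambda_i^{-1}$ and $m$ copies of $\lambda_i$.

Fix distinct points $\alpha_1,\dots,\alpha_h$ in the open upper half of the unit disk. For small $U_i,T_i$, define poles and rank-one residues

$$p_i=\alpha_i+\operatorname{tr}U_i,\qquad Z_i=\big(\Pi_i+(I-\Pi_i)U_i\big)(\Pi_i+T_i).$$

For fixed $\Pi_i$, the pair $(p_i,Z_i)$ determines $(U_i,T_i)$, because

$$\Pi_iZ_i=\Pi_i+T_i,\qquad \Pi_iU_i=(p_i-\alpha_i)\Pi_i,$$

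$$(I-\Pi_i)Z_i\Pi_i=(1+\operatorname{tr}T_i)(I-\Pi_i)U_i .$$

Now set

$$R_k=2\operatorname{Re}\sum_{i=1}^hp_i^{k-1}Z_i,\qquad k\ge1,$$

with the real part taken entrywise. If $d$ is odd, add the real term $p^{k-1}uv^T$, with $p$ near $1/2$, $u$ and $v$ near $e_1$, and $v_1=1$. Let $R_0$ vary near a large multiple of $I$. The deviations of these additional parameters from their nominal values form a vector in $\mathbb R^q$, where

$$q=s+2m(d-2h).$$

We have obtained spectra $\Phi_{\Pi,\xi}\in\mathcal R_d\cap\mathcal S_\rho$, for one $\rho$, which depend continuously on $\xi$ in the closed $\varepsilon$-disk bundle of $E\oplus\mathbb R^q$. By uniqueness of partial fractions, $\xi\mapsto\Phi_{\Pi,\xi}$ is injective on each fiber. Hence

$$g(\Pi,\xi)=f(\Phi_{\Pi,\varepsilon\xi})-f(\Phi_{\Pi,-\varepsilon\xi})$$

is odd and nowhere zero on the unit sphere bundle. Extend $g$ homogeneously and take its product with the identity of a second copy of $\mathbb R^q$. The result is an odd, nowhere zero map from the sphere bundle of $E\oplus\mathbb C^q$ to $\mathbb R^{N+q}\subset\mathbb C^M$, where $M=\lceil (N+q)/2\rceil$.

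With $y_i=\lambda_i-1$ we have

$$K(\Omega)=\mathbb Z[y_1,\dots,y_h]/(y_1^m,\dots,y_h^m).$$

Since $1+\lambda_i^{-1}$ is a unit times $1+\lambda_i$, Lemma 2 shows that the element

$$2^{M-q}\prod_{i=1}^h(2+y_i)^{-2m}\in K(\Omega)\otimes\mathbb Q$$

has integer coefficients. Its coefficient of $(y_1\cdots y_h)^{m-1}$ is

$$\pm\,2^{M-q}\left[2^{-(3m-1)}\binom{3m-2}{m-1}\right]^h .$$

It follows that $M\ge q+h(3m-1-\mu_m)$, and thus

$$N\ge2M-q-1\ge q+2h(3m-1-\mu_m)-1.$$

Substituting the value of $q$ gives the claim. ∎

*Remark 3.* The spectra in this proof have order exactly $d$ and simple, separated poles. For state-space models, the obstruction thus rules out plain identifiability and is unrelated to pole-zero cancellations.

## IV. Upper Bound on the Number of Moments

General position gives an injective moment map with $s+4dm+1$ components. To improve this bound, we use the fact that the lags range over a linear space once $V(\Phi)$ is fixed. We rely on two published results.

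**Embedding theorem** (Haefliger–Weber [18]; see also [19]). *Let $\mathcal X$ be a compact polyhedron with $2N\ge3\dim\mathcal X+3$. Suppose that there is a continuous map from $\{(x,x')\in\mathcal X^2:x\ne x'\}$ to $\mathbb R^N\setminus\{0\}$ which changes sign when $x$ and $x'$ are exchanged. Then $\mathcal X$ embeds in $\mathbb R^N$.*

**Cell-like mapping theorem** (a special case of [20]). *A proper surjection between Euclidean neighborhood retracts, whose fibers are contractible compact polyhedra, is a homotopy equivalence.*

We also use the standard facts on dimension and triangulation of semialgebraic sets [21].

Call a space $V$ of sequences *admissible* if it is $S$-invariant, $\dim V\le d$, and the eigenvalues of $S|_V$ lie in the closed unit disk. The zero space is included. By the Cayley–Hamilton theorem, a sequence in an invariant space of dimension $k$ is determined by its first $k$ terms. Truncation to $2d$ terms is therefore injective on the sum of any two admissible spaces. We identify admissible spaces with their truncations in $\mathbb R^{2dm}$, which preserves inclusions and intersections. The orthogonal projection onto $V$ is denoted by $\Pi_V$.

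Define two sets:

- $\mathcal X$ is the set of matrices $X\in\mathbb R^{2dm\times m}$ with $\|X\|\le1$ whose columns lie in a common admissible space.
- $\mathcal B$ is the set of convex combinations $\sum_it_i\Pi_{V_i}$ over chains $V_1\subset\dots\subset V_r$ of admissible spaces.

The set $\mathcal B$ is a topological order complex, as in Vassiliev's resolutions of discriminants [22].

**Lemma 3.** *The sets $\mathcal X$ and $\mathcal B$ are compact and semialgebraic, with $\dim\mathcal X\le2dm$ and $\dim\mathcal B\le dm+d$.*

*Proof.* Choose a basis of an admissible space of dimension $k$. Let $F$ and $H$ be the matrices of $S$ and of $x\mapsto x_1$ in this basis. The basis then consists of the columns of $(HF^{j-1})_{j\ge1}$. Conversely, every observable pair $(H,F)$ with spectral radius of $F$ at most one arises in this way. All the sets in question are therefore semialgebraic.

Next, consider a sequence of admissible spaces of dimension $k$, with bases whose truncations are orthonormal. The characteristic polynomials of $S$ on these spaces have bounded coefficients. Along a subsequence, both the polynomials and the truncated bases converge. The Cayley–Hamilton recursion makes the bases converge termwise, so the matrices $F$ converge too. The limit space is thus admissible and of dimension $k$. Since a chain has at most $d+1$ distinct members, $\mathcal X$ and $\mathcal B$ are compact.

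Finally, fix the dimensions of the members of a chain, the largest being $k$. In a basis adapted to the chain, $F$ is block upper triangular. Let $e$ be the dimension of the space of such matrices. The pairs $(H,F)$ form a set of dimension at most $km+e$, and those giving one chain correspond to its adapted bases, which form a set of dimension $e$. Hence the chains form a set of dimension at most $km\le dm$. The weights add at most $d$ dimensions for $\mathcal B$. The choice of $m$ columns in an admissible space adds at most $dm$ for $\mathcal X$. ∎

**Proposition 4.** *The set $\mathcal X$ embeds in $\mathbb R^{N_1}$, where $N_1=3dm+2d+1$.*

*Proof.* Let $\mathcal Y=\{(X,X')\in\mathcal X^2:X\ne X'\}$, and put

$$\widetilde{\mathcal Y}=\{(X,X',G,G')\in\mathcal Y\times\mathcal B^2:\ GX=X,\ G'X'=X'\}.$$

The group $\mathbb Z_2$ acts freely on both spaces by exchanging primed and unprimed variables.

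*Step 1: there is an equivariant map $\mathcal Y\to\widetilde{\mathcal Y}$.* Let $V_X$ be the smallest admissible space containing the columns of $X$. For $G=\sum_it_i\Pi_{V_i}$ with all $t_i>0$, the equality $GX=X$ holds exactly when every $V_i$ contains $V_X$. In that case $V_X$ can be added to the chain. The compact semialgebraic set $\{G\in\mathcal B:GX=X\}$ is therefore star-shaped about $\Pi_{V_X}$.

It follows that the projection $\widetilde{\mathcal Y}\to\mathcal Y$ is a proper surjection whose fibers are contractible compact polyhedra. The same is true of the induced map $\pi$ of orbit spaces. These orbit spaces are locally compact semialgebraic sets, hence Euclidean neighborhood retracts. By the cell-like mapping theorem, $\pi$ has a homotopy inverse $\gamma$.

The double cover $\widetilde{\mathcal Y}$ is the pullback of the double cover $\mathcal Y$ by $\pi$. Since $\pi\gamma$ is homotopic to the identity, the pullback of $\widetilde{\mathcal Y}$ by $\gamma$ is isomorphic to $\mathcal Y$. This gives the equivariant map.

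*Step 2: there is an odd map $\widetilde{\mathcal Y}\to\mathbb R^{N_1}\setminus\{0\}$.* Let $(\cdot)_+$ denote the positive part of a symmetric matrix, and define

$$\Theta(X,X',G,G')=\Big(G-G',\ (G+G'-I)_+(X-X')\Big).$$

This map is continuous, semialgebraic and odd. It has no zero: if $G=G'$, then $G+G'-I$ fixes the columns of $X-X'$, so the second component equals $X-X'\ne0$.

The quadratic form of $G+G'-I$ is nonpositive on $\ker G$, which has codimension at most $d$. Hence $(G+G'-I)_+$ has rank at most $d$. For fixed $(G,G')$, the second component of $\Theta$ therefore lies in a linear space of dimension at most $dm$. By Lemma 3,

$$\dim\Theta(\widetilde{\mathcal Y})\le2(dm+d)+dm=N_1-1.$$

Among the linear maps into $\mathbb R^{N_1}$, those vanishing at a given nonzero point have codimension $N_1$. Those vanishing somewhere on $\Theta(\widetilde{\mathcal Y})$ thus have codimension at least one. For any other linear map $\Lambda$, the composition $\Lambda\Theta$ is odd and nowhere zero.

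*Step 3.* Composing the maps of Steps 1 and 2 gives an odd map $\mathcal Y\to\mathbb R^{N_1}\setminus\{0\}$. The set $\mathcal X$ is homeomorphic to a compact polyhedron, and

$$2N_1\ge6dm+3\ge3\dim\mathcal X+3.$$

The embedding theorem applies. ∎

**Theorem 1.** *For $m,d\ge1$, the least size $N_{\min}$ of a moment map that is well-posed on $\mathcal R_d$ satisfies*

$$2dm+2\lfloor d/2\rfloor(m-1-\mu_m)-1\ \le\ N_{\min}-s\ \le\ 3dm+2d+1 .$$

*For $d=nm$, this is also the least size of a moment map that is well-posed on $\mathcal V_n$. Thus, for VARMA spectra with $m\ge2$,*

$$N_{\min}=s+3nm^2+O(nm\log m),$$

*with an absolute implied constant.*

*Proof.* By Proposition 1, both questions concern injectivity on $\mathcal R_d$. The lower bound is Proposition 3.

For the upper bound, use Tietze's theorem to extend the embedding of Proposition 4 to a continuous map $g$ on $\mathbb R^{2dm\times m}$. Let $X$ be the block column formed by $R_1,\dots,R_{2d}$, and set

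$$f(\Phi)=\Big(R_0,\ g\Big(\frac{X}{1+\|X\|}\Big)\Big).$$

For $\Phi\in\mathcal R_d$, the space $V(\Phi)$ is admissible, so the argument of $g$ lies in $\mathcal X$. Consequently, if $f(\Phi)=f(\Psi)$ with $\Phi,\Psi\in\mathcal R_d$, their lags agree up to order $2d$. Truncation is injective on $V(\Phi)+V(\Psi)$, so $\Phi=\Psi$. The last formula follows from $\mu_m\le\log_2(3m)$. ∎

*Remark 4.* The lags $R_0,\dots,R_n$ supply $s+nm^2$ moments. At least $2n-O(nm^{-1}\log m)$ cepstral matrices must therefore be added to them. The excess is already visible for $m=3$, where $\mu_3=0$: for even $n$, a model with $18n+6$ parameters requires at least $24n+5$ moments.

## V. Maximum Entropy Formulation

The moments in Theorem 1 are not explicit. We now obtain explicit moments and a convex problem, at the cost of a factor $\log m$.

Let $\Psi$ be an integrable spectrum with integrable $\log\det\Psi$. Let $W=\sum_{k\ge0}W_kz^{-k}$ be its minimum phase left factor, normalized by $W_0>0$. Define

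$$\sigma(\Psi)=(\det W_0)^{1/m},\qquad C_k(\Psi)=W_k/\sigma(\Psi).$$

Szegő's formula gives $\int\log\det\Psi=2m\log\sigma(\Psi)$. For $k\ge1$, the $C_k$ are twice the $W$-cepstral coefficients of [6] for the factor $W/\sigma$. When $m=1$, specifying $C_1,\dots,C_n$ is equivalent to specifying the first $n$ classical cepstral coefficients.

Put $r_k=\min\{m,\lfloor d/k\rfloor\}$. We compress the $k$-th coefficients by the following linear map $\mathcal L_k$, due to Roth [23]. For each diagonal $(x_1,\dots,x_l)$ of an $m\times m$ matrix, it records the sums

$$\sum_{i=1}^l i^jx_i,\qquad 0\le j<\min\{l,r_k\}.$$

There are $r_k(2m-r_k)$ sums in total, and

$$\mathcal L_k(E)=0\ \text{ and }\ \operatorname{rank}E\le r_k\quad\Longrightarrow\quad E=0. \tag{1}$$

Indeed, if $\mathcal L_k(E)=0$, the Vandermonde determinant shows that each nonzero diagonal has more than $r_k$ nonzero entries. The nonzero entries of the uppermost such diagonal form the diagonal of a nonsingular triangular submatrix. For $k>d$ nothing is recorded, and (1) is trivial.

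Given the moments of a spectrum $\Phi$, consider the problem

$$\begin{aligned}
\max_\Psi\ &\int\log\det\Psi\\
\text{s.t. }&R_0(\Psi)=R_0(\Phi),\quad C_0(\Psi)=C_0(\Phi),\\
&\mathcal L_k(R_k(\Psi))=\mathcal L_k(R_k(\Phi)),\quad k=1,\dots,d,\\
&\mathcal L_k(C_k(\Psi))=\mathcal L_k(C_k(\Phi)),\quad k=1,\dots,d.
\end{aligned}\tag{2}$$

To solve it, associate with arbitrary sequences $(R_k)_{k\ge0}$ and $(W_k)_{k\ge0}$, with $R_0$ symmetric, the matrix

$$D_L(R,W)=[R_{i-j}]_{i,j=0}^L-\mathbf W\mathbf W^T,\qquad \mathbf W=[W_{i-j}]_{i,j=0}^L,$$

where $R_{-k}=R_k^T$ and $W_{-k}=0$ for $k>0$. This is the data matrix of [11], [13]. Its blocks satisfy

$$[D_L]_{i+1,j+1}=[D_L]_{ij}-W_{i+1}W_{j+1}^T,\qquad [D_L]_{i0}=R_i-W_iW_0^T. \tag{3}$$

When the sequences come from a spectrum and its factor,

$$[D_L]_{ij}=\sum_{l\ge1}W_{i+l}W_{j+l}^T, \tag{4}$$

and hence $D_L\ge0$.

**Lemma 4.** *Let $R_k,W_k$ come from $\Phi\in\mathcal R_d$. Suppose that $D_L(R',W')\ge0$, that $R_0'=R_0$ and $W_0'=W_0$, and that*

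$$\mathcal L_k(R_k'-R_k)=\mathcal L_k(W_k'-W_k)=0,\qquad 1\le k\le L.$$

*Then $R_k'=R_k$ and $W_k'=W_k$ for all $k\le L$.*

*Proof.* Write $D_k=D_k(R,W)$ and $W^{-1}=\sum_{l\ge0}\Gamma_lz^{-l}$. From $W=\Phi W^{-*}$ we get $W_k=\sum_{l\ge0}R_{k+l}\Gamma_l^T$. The columns of $(W_1,W_2,\dots)$ therefore lie in $V(\Phi)$, and (4) gives $\operatorname{rank}D_k\le d$ for every $k$.

Let $a=(a_0,\dots,a_{k-1})$ be a row vector with $aD_{k-1}=0$. By (3),

$$0\le(0,a)D_k(0,a)^T=-\Big\|\sum_ia_iW_{i+1}\Big\|^2 .$$

Both sides vanish, so $(0,a)D_k=0$. Reading the first block column with the help of (3), we obtain

$$\sum_{i=0}^{k-1}a_iW_{i+1}=0,\qquad\sum_{i=0}^{k-1}a_iR_{i+1}=0. \tag{5}$$

Let $\mathcal A_k\subset\mathbb R^{1\times m}$ be the space of the last blocks $a_{k-1}$ of such rows. Since $(0,a)D_k=0$, we have $\mathcal A_k\subset\mathcal A_{k+1}$. By positive semidefiniteness, the rows with zero last block correspond exactly to $\ker D_{k-2}$, where $D_{-1}$ is empty. Therefore

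$$\sum_{j=1}^k\operatorname{codim}\mathcal A_j=\operatorname{rank}D_{k-1}\le d.$$

The summands are nonincreasing, so $\operatorname{codim}\mathcal A_k\le r_k$.

Now assume that the primed and unprimed sequences agree below index $k$. Then $D_{k-1}(R',W')=D_{k-1}$. The derivation of (5) used only (3) and positive semidefiniteness, so (5) also holds for the primed sequences. Subtracting shows that $\mathcal A_k$ annihilates $R_k'-R_k$ and $W_k'-W_k$. Both differences thus have rank at most $r_k$, and they vanish by (1). Induction on $k$ completes the proof. ∎

Consider the following program in $t$ and $R_k',W_k'$, $0\le k\le2d$:

$$\begin{aligned}
\max\ &t\\
\text{s.t. }&D_{2d}(R',W')\ge0,\quad R_0'=R_0(\Phi),\quad W_0'=tC_0(\Phi),\\
&\mathcal L_k(R_k')=\mathcal L_k(R_k(\Phi)),\quad k=1,\dots,d,\\
&\mathcal L_k(W_k')=t\,\mathcal L_k(C_k(\Phi)),\quad k=1,\dots,d.
\end{aligned}\tag{6}$$

A Schur complement turns the first constraint into a linear matrix inequality. Thus (6) is a semidefinite program with the same data as (2).

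**Theorem 2.** *Let $\Phi\in\mathcal R_d$.*

1. *The spectrum $\Phi$ is the unique solution of (2), and the moments in (2) are well-posed on $\mathcal R_d$.*
2. *The unique solution of (6) is $t=\sigma(\Phi)$, $R_k'=R_k$, $W_k'=W_k$. It determines $\Phi$ within $\mathcal R_d$.*
3. *If $\Psi^l\to\Phi$ in some $\mathcal S_\rho$, then (6) is solvable for the data of $\Psi^l$, and any choice of solutions converges to the solution for $\Phi$.*

*For $d=nm$ these statements cover every spectrum in $\mathcal V_n$, and the number of moments is at most*

$$2s-1+2nm^2(1+2\ln m).$$

*Proof.* Write $\sigma=\sigma(\Phi)$. Suppose that $(t,R',W')$ satisfies the equality constraints of (6), with $t\ge\sigma$ and $D_L(R',W')\ge0$. Replacing $W'$ by $(\sigma/t)W'$ preserves the matrix inequality. Lemma 4 then gives

$$R_k'=R_k,\qquad W_k'=(t/\sigma)W_k,\qquad k\le L. \tag{7}$$

If $\Psi$ is feasible for (2) and its entropy is at least that of $\Phi$, then (7) applies to its coefficients with $t=\sigma(\Psi)$ and every $L$. Hence $\Psi=\Phi$. In particular, the moments are injective on $\mathcal R_d$, and Proposition 1 completes the first statement.

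In (6), the coefficients of $\Phi$ are feasible with $t=\sigma$. For any feasible point with $t\ge\sigma$, (7) yields

$$0\le D_{2d}(R,W)-(t^2/\sigma^2-1)\mathbf W\mathbf W^T.$$

The matrix $D_{2d}(R,W)$ is singular and $\mathbf W$ is invertible, so $t=\sigma$. As in Theorem 1, the lags up to order $2d$ determine $\Phi$ within $\mathcal R_d$.

For the data of $\Psi^l$, the feasible set is closed and contains a point with $t=\sigma(\Psi^l)$. It is bounded uniformly in $l$, because the matrix inequality bounds $R'$ and $W'$ in terms of $R_0'$, and $t^m=\det W_0'$. Solutions therefore exist. Since $\sigma(\Psi^l)\to\sigma$, each of their limit points is feasible for the data of $\Phi$ and has $t\ge\sigma$. By the second statement, it is the solution for $\Phi$.

Finally, $R_0$ and $C_0$ contribute $2s-1$ moments, because $\det C_0=1$. For $d=nm$, the remaining ones number

$$2\sum_{k=1}^dr_k(2m-r_k)\le2nm^2+4md\sum_{k=n+1}^{nm}\frac1k\le2nm^2(1+2\ln m).\qquad∎$$

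For $m=1$, Problem (2) is the classical problem with $2n+1$ moments. For large $m$, the logarithm cannot be removed as long as the lags are treated separately.

**Proposition 5.** *Suppose that a moment map consists of finitely many blocks $f_k(R_k,C_k)\in\mathbb R^{N_k}$, $k\ge0$, with each $f_k$ continuous. If it is well-posed on $\mathcal R_d$, then $N_k\ge mr_k$ for $1\le k\le d$. At every such lag, (2) therefore uses fewer than four times the minimum number of moments.*

*Proof.* Take $W=I+Ez^{-k}$, where $\|E\|=1/2$ and only the first $r_k$ rows of $E$ may be nonzero. The spectrum $WW^*$ has order at most $kr_k\le d$. Its coefficients are $R_0=I+EE^T$, $C_0=I$ and $R_k=C_k=E$, and those at all other positive lags vanish. Only $f_k$ can thus distinguish $E$ from $-E$. These matrices form a sphere of dimension $mr_k-1$, so the Borsuk–Ulam theorem gives $N_k\ge mr_k$. ∎

## VI. Conclusions

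The equality between the number of moments and the number of parameters in covariance and cepstral matching is special to scalar processes. For $m\ge2$, no choice of $n$ cepstral matrices gives exact and continuous recovery of all VARMA spectra of order $n$. Apart from the variance, the least possible ratio of moments to parameters tends to $3/2$ as $m$ grows. With an additional logarithmic factor, every VARMA spectrum is recovered by an explicit Maximum Entropy problem.

Two questions remain open. The moments attaining the upper bound of Theorem 1 need not contain $R_1,\dots,R_n$, and we do not know whether the constant $3/2$ can be attained when these lags are prescribed. We have also proved continuity for (6) without a rate, and its conditioning as a function of $m$ and $d$ has yet to be determined.
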